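# The Outlier Threshold for Learning a Subspace of High Relative Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a subspace of codimension $c=o(D)$ in $\mathbb R^D$ from $N$ uniformly distributed inliers hidden among $M$ uniformly distributed outliers. This is the regime for which Dual Principal Component Pursuit was designed. We identify the number of outliers that can be tolerated efficiently, including its leading constant:
$$M_*=\frac{N^2}{D}\cdot\frac{e^{1-u}}{u},\qquad\text{where } u\in(0,1)\text{ solves } 2D(1-u)^2=c^2u .$$
Below $(1-\eta)M_*$, and under two polylogarithmic side conditions, a polynomial-time algorithm finds all the inliers exactly. Above $(1+\eta)M_*$, every score formed by summing arbitrary functions of up to $\min(D/c,\sqrt D)^{1/6}$ points has signal-to-noise ratio at most $e+o(1)$. The formula changes character at codimension $\sqrt D$. For $c\ll\sqrt D$ it gives the spectral threshold $N^2/D$. For $c\gg\sqrt D$ it gives $eN^2c^2/(2D^2)$, which is larger by an unbounded factor. Both halves of the result come from one generating series of cactus graphs.

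## 1 Introduction

Principal Component Analysis (PCA) fits a $d$-dimensional subspace $\mathcal S\subset\mathbb R^D$ to data through a singular value decomposition. Often only $N$ of the points, the inliers, lie in $\mathcal S$, while the other $M$ are outliers. The task is then to find out which points are which.

The first convex methods for this task required $d\ll D$. Tsakiris and Vidal (2018) addressed the opposite case, where the codimension $c=D-d$ is small relative to $D$. Their Dual Principal Component Pursuit (DPCP) searches for normal vectors to $\mathcal S$ by $\ell_1$ minimization on the sphere. They argued informally that it tolerates on the order of $N^2$ evenly spread outliers. Zhu et al. (2018) proved this for $M\lesssim N^2/(dD\log^2D)$. The question behind this line of work is how many outliers *any* efficient method can tolerate at high relative dimension.

We answer it in the spherical model of those papers, with an algorithm on one side and a lower bound for a broad class of methods on the other. The two meet at the number $M_*$ in the abstract:

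| Codimension | $M_*$, to leading order |
|---|---|
| $c\ll\sqrt D$ | $N^2/D$ |
| $c=\sqrt D$ | $2\sqrt e\,N^2/D$ |
| $\sqrt D\ll c\ll D$ | $(e/2)\,N^2c^2/D^2$ |

In every case $M_*$ exceeds the bound of Zhu et al. by a factor of order at least $d\log^2D$. Once $c$ reaches $\sqrt D$, it also exceeds the spectral threshold $N^2/D$, at which the normal directions separate from the bulk of the sample covariance. The algorithm achieves this without estimating individual normals. It pools weak evidence from all $c$ of them into a weight for each point, and then refines the weights.

The scope of the result has two limits. First, the lower bound is unconditional but concerns a class of algorithms. The class contains all low-degree polynomials, so the bound is evidence, not proof, about arbitrary polynomial-time algorithms. Second, the lower bound holds for every $c\ge1$, but exact recovery up to $M_*$ is proved only for $c\ge\log^4N$. For smaller $c$, including hyperplanes, we show that $M_*$ is the threshold for doing better than a constant score.

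**Notation.** We write $[m]=\{1,\dots,m\}$, $(n)_j=n(n-1)\cdots(n-j+1)$ and $[x]_j=x(x+2)\cdots(x+2j-2)$. The uniform probability measures on $\mathbb S^{D-1}$ and $\mathbb S^{D-1}\cap\mathcal S$ are $\sigma$ and $\mu$, and $\sigma(w)=\int w\,d\sigma$. Norms of functions are taken in $L^2$ of a power of $\sigma$ unless indicated otherwise. Norms of tensors are Frobenius norms. The projectors onto $\mathcal S^\perp$ and $\mathcal S$ are $P$ and $P_{\mathcal S}$. The tensor $\mathbf h_n(y)$ is the orthogonal projection of $y^{\otimes n}$ onto the traceless symmetric tensors, so $\mathbf h_2(y)=yy^\top-I/D$ for unit $y$. A multigraph $G$ has $\ell(G)$ edges and $\omega(G)$ components, and $G!$ is the product of the factorials of its edge multiplicities. The letters $a,C$ denote positive constants that may change from line to line.

## 2 Prior Art

We review the results closest to ours.

**RANSAC and Tyler's estimator.** Random sampling (Fischler and Bolles, 1981) needs a number of trials exponential in $d$ when outliers are abundant. For points in general position, Hardt and Moitra (2013) recover $\mathcal S$ in polynomial time when $M<Nc/d$. This ratio is also the transition point of Tyler's estimator (Lerman and Zhang, 2026). Bhaskara et al. (2019) handle inlier fractions of order $(d/D)^j$, for fixed $j$, in a smoothed model. None of these guarantees allows a vanishing inlier fraction when $d/D\to1$.

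**DPCP and least absolute deviations.** Besides the quadratic bound above, Maunu, Zhang and Lerman (2019) obtain exact recovery at any fixed outlier fraction from sufficiently many samples. These are sufficient conditions for particular methods.

**Coherence Pursuit.** Rahmani and Atia (2017) score a point by its squared inner products with the other points. After centering, this is the first nonconstant term of the score we use.

**Spiked matrices and hidden cliques.** The value $N^2/D$ corresponds to the transition of Baik, Ben Arous and Péché (2005). Proposition 8 adapts the standard argument for that transition (Benaych-Georges and Nadakuditi, 2011). The factor $e$ at large codimension has the same origin as in the hidden clique algorithm of Deshpande and Montanari (2015). Estimation by sums over self-avoiding subgraphs follows Hopkins and Steurer (2017), and repeated filtering appears in Dekel, Gurel-Gurevich and Peres (2014). Chin et al. (2025) found a comparable departure from the spectral threshold in block models with more than $\sqrt n$ communities.

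**Low-degree lower bounds.** Schramm and Wein (2022) bound low-degree estimation by cumulants, and Proposition 5 is a point-process version of their argument. Sohn and Wein (2025) obtain sharp constants for planted submatrices and related models built from independent variables. Mao and Wein (2025) give a detection bound for a single planted direction. Our class of scores follows the notion of coordinate degree (Kunisky, 2024), with a whole data point as one coordinate. The enlargement is relevant because Jia and Vijayaraghavan (2026) exhibit an easy subspace recovery problem on which low-degree polynomials fail.

## 3 Problem Formulation

We describe the data (§3.1), the recovery problem (§3.2) and the class of scores (§3.3).

### 3.1 Data model

The subspace $\mathcal S$ is uniformly random of dimension $d=D-c$. Given $\mathcal S$, we draw $N$ inliers from $\mu$ and $M$ outliers from $\sigma$, all independently. We observe these $L=N+M$ points $y_1,\dots,y_L$ in random order. Throughout, $D\to\infty$, $1\le c=o(D)$ and $N>d$. Put
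$$\lambda=\frac{N^2}{M},\qquad \varepsilon=\frac NM,\qquad \gamma=\frac{c^2}{D},\qquad \Delta=\min\Big(\frac Dc,\sqrt D\Big).$$
Let $u\in(0,1)$ solve $2(1-u)^2=\gamma u$, and set
$$\lambda_*=Due^{u-1},\qquad M_*=N^2/\lambda_* .$$
Since $u\asymp\min(1,1/\gamma)$, we have $\lambda_*\asymp\Delta^2\to\infty$.

### 3.2 Conceptual formulation

**Problem 1.** Given the data, $d$ and $N$, identify the inliers.

Almost surely, $\mathcal S$ is the only $d$-dimensional subspace containing more than $d$ of the points. Problem 1 is therefore solvable for every $M$, and its difficulty is computational.

**Example 2.** Detecting that inliers exist is much easier than finding them. Let $M\ge N$. The statistic $\sum_{i<j}(\langle y_i,y_j\rangle^2-1/D)$ has mean zero when there are no inliers. In our model it has mean $\binom N2c/(dD)$ and variance $O(M^2/D^2+MN^2c/D^4)$. It therefore detects the inliers once $\lambda\gg D/c$. This is far below $\lambda_*$ when $c\to\infty$, so a lower bound for detection cannot locate $M_*$.

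### 3.3 Scores of bounded order

**Definition 3.** A *score of order $k$* assigns to the point $y_j$ the number
$$f_j=\sum_{A\subset[L]\setminus\{j\},\ |A|<k}\varphi_{|A|}(y_j;y_A),$$
where each $\varphi_i$ is bounded, measurable and symmetric in its last $i$ arguments. Let $f_{\rm in}$ and $f_{\rm out}$ be the scores of an inlier and of an outlier. The *gain* of the score is
$$\operatorname{Gain}(f)=\frac{(\mathbb E f_{\rm in})^2}{\mathbb E f_{\rm out}^2}.$$

The kernels may depend on all the parameters and need not be efficiently computable. The class includes coherence scores, neighbor counts, and counts of nearly dependent $k$-tuples. It also includes every permutation-equivariant polynomial of degree below $k$.

A constant score has gain $1$. If $\mathbf 1_{\rm in}\in\{0,1\}^L$ marks the inliers, then
$$\frac{(\mathbb E\langle f,\mathbf 1_{\rm in}\rangle)^2}{N\,\mathbb E\|f\|^2}\le\frac NM\operatorname{Gain}(f).$$
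Thus a bounded gain means a vanishing correlation with the inliers whenever $M/N\to\infty$.

## 4 Threshold Theory

We first analyze a generating series (§4.1), then relate it to the data (§4.2), and then state the main theorems (§4.3). All proofs are in §5.

### 4.1 The underlying cactus series

A *cactus* is a connected loopless multigraph in which every edge lies on exactly one cycle. A double edge is a cycle of length two, and a single vertex is a cactus. If the cactus $H$ has $m$ vertices and $r(H)$ cycles, then $\ell(H)=m-1+r(H)$. Define
$$Z_K(\lambda)=\sum_{m=1}^K\frac{\lambda^{m-1}}{(m-1)!}\sum_{H\text{ cactus on }[m]}\frac{c^{2r(H)}}{H!\,D^{\ell(H)}} .$$

**Lemma 4.** (a) If $\lambda\le\lambda_*$, then $Z_\infty(\lambda)\le e^{1-u}$.

(b) For all $\eta,\gamma_0>0$ and $B\ge1$ there is a $K$ such that $Z_K(\lambda)\ge B$ whenever $\gamma\ge\gamma_0$ and $\lambda\ge(1+\eta)\lambda_*$.

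### 4.2 Bounds relating the series to the data

For $m\le d$, let $\Lambda_m$ be the density of $m$ inliers with respect to $\sigma^m$, after averaging over $\mathcal S$. Put $\rho_m=(N)_mN^{-m}\Lambda_m$. Define symmetric functions $t_m$ by
$$\rho_m(y_1,\dots,y_m)=\sum_{\pi}\prod_{B\in\pi}t_{|B|}(y_B),\tag{1}$$
where $\pi$ ranges over the partitions of $[m]$.

**Proposition 5.** If $k\le\min(d,M)$, every score of order $k$ satisfies
$$\operatorname{Gain}(f)\le\sum_{m=1}^k\frac{N^{2(m-1)}}{(M-1)_{m-1}}\cdot\frac{\|t_m\|^2}{(m-1)!}.$$

The next bound is the main technical step. Set
$$k=\lfloor\Delta^{1/6}\rfloor,\qquad \ell_0=10k,\qquad \bar c=\max(c,\ell_0^3).\tag{2}$$
Let $\bar u,\bar\lambda_*,\bar Z$ be defined with $\bar c$ in place of $c$. If $\bar c\ne c$, then $\bar c^2/D=O(\Delta/D)\to0$. Hence in all cases $\bar u=u+o(1)$ and $\bar\lambda_*=(1+o(1))\lambda_*$.

**Proposition 6.** With $k$ as in (2),
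$$\sum_{m=1}^k\frac{\bar\lambda_*^{\,m-1}}{(m-1)!}\|t_m\|^2\le(1+o(1))\,\bar Z_\infty(\bar\lambda_*).$$

In the other direction, a score attains the series. Let $H$ be a cactus on $[m]$ with degrees $2j_1,\dots,2j_m$. Define $F_H(y_1,\dots,y_m)$ by placing $\mathbf h_{2j_v}(y_v)$ at each vertex $v$ and contracting along the edges. For a double edge this gives $\langle y_1,y_2\rangle^2-1/D$. The *cactus score* of a new point $y$ is
$$w(y)=\sum_{m=1}^K\frac{\varepsilon^{m-1}}{(m-1)!}\sum_{H\text{ on }[m]}\frac{(-1)^{\ell(H)}c^{r(H)}}{H!}\sum_{i_2,\dots,i_m\text{ distinct}}F_H(y,y_{i_2},\dots,y_{i_m}).\tag{3}$$

**Proposition 7.** Fix $K$. Suppose that $\varepsilon\to0$ and $1\le\lambda=O(\Delta^2)$. Then
$$\mathbb E\,\sigma(w^2)\le Z_K(\lambda)+o(1),\qquad \mathbb E\,\mu(w^2)=O(1),$$
and $\mu(w)\ge Z_K(\lambda)-o(1)$ with probability $1-o(1)$.

### 4.3 Conditions for failure and for exact recovery

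We pass from a large gain to exact recovery through quadratic classifiers. The *contrast* of a nonzero traceless symmetric matrix $Q$ is $-\operatorname{tr}(QP)/\|Q\|$. Let
$$A(Q,\chi)=\{y:\ y^\top Qy\ge\chi\|Q\|/(2d)\}.$$
The form $y^\top Qy$ has mean $0$ under $\sigma$ and mean $-\operatorname{tr}(QP)/d$ under $\mu$. By fact (A4) of the appendix, contrast at least $\chi$ implies
$$\sigma(A(Q,\chi))\le Ce^{-a\chi},\qquad 1-\mu(A(Q,\chi))\le Ce^{-a\chi}.\tag{4}$$

Above the spectral threshold, PCA supplies such a matrix.

**Proposition 8.** Fix $\eta>0$. Suppose that $\varepsilon\to0$ and $(1+\eta)D\le\lambda\le3D$. Let $\hat P$ project onto the $c$ lowest eigenvectors of $\sum_jy_jy_j^\top$. With probability $1-o(1)$, the matrix $(c/D)I-\hat P$ has contrast at least $a(\eta)\sqrt c$.

A good weight function also supplies one.

**Proposition 9.** Fix $\mathcal S$, and let $c\ge32$. Let $w$ be a fixed function with $\mu(w)\ge1/2$, $\sigma(w^2)\le\tau\le1$ and $\mu(w^2)\le B$, where $B\ge1$. Take a batch of independent points containing between $\beta N/2$ and $2\beta N$ inliers and at most $2\beta L$ points in all. Draw equally many synthetic points from $\sigma$, and put
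$$Q=\sum_{\rm batch}w(y)\mathbf h_2(y)-\sum_{\rm synthetic}w(y)\mathbf h_2(y).\tag{5}$$
For $\chi\ge1$, the matrix $Q$ has contrast at least $\chi$ except with probability
$$C\chi^2\Big[\frac{(\tau L+BN)D^2}{\beta N^2c^2}+\frac Bc\Big].$$

We can now state the main results.

**Theorem 10.** Fix $\eta>0$ and suppose that $M\ge(1+\eta)M_*$. Then, uniformly over all scores of order at most $\Delta^{1/6}$,
$$\operatorname{Gain}(f)\le e^{1-u}+o(1).$$

**Theorem 11.** Fix $\eta,\delta\in(0,1)$. There is a randomized polynomial-time algorithm with the following property. If $c\ge\log^4N$, $N\ge\lambda_*\log^4N$ and $M\le(1-\eta)M_*$, then for large $D$ it returns exactly the set of inliers, and hence $\mathcal S$, with probability at least $1-\delta$.

The transition is abrupt. Just below $M_*$, every point is classified correctly. Just above it, no score in the class improves on a constant by more than a factor $e+o(1)$. When $c\le D^{1-a}$, the orders excluded by Theorem 10 are a positive power of $D$.

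The condition on $N$ in Theorem 11 always holds if $N\ge D\log^4N$. For $c\ge D^{1/2+a}$ it holds even at the minimum value $N=d+1$.

For $c=o(\sqrt D)$ we have $u\to1$, so Theorem 10 bounds the gain by $1+o(1)$. On the other side, a matrix of contrast $\chi$ gives a function $w=1+t\,y^\top Qy$ with $\mu(w)^2/\sigma(w^2)\ge1+\chi^2/2$ for a suitable $t$. Proposition 8 therefore shows that, for hyperplanes too, the constant score is beaten as soon as $M$ drops below $M_*$ by a constant factor (with $\varepsilon\to0$).

## 5 Proofs

The labels (A1)–(A5) refer to the standard facts listed in the appendix.

### 5.1 Proof of Lemma 4

Let $\Phi(v)=\exp\big(\frac\gamma2\sum_{i\ge1}v^i\big)$. The function $\log(v/\Phi(v))$ is concave on $(0,1)$, and its derivative vanishes at $u$. Since $\Phi(u)=e^{1-u}$, we get
$$\lambda_*/D=\max_{0<v<1}v/\Phi(v).$$

Root each cactus at vertex $1$. A rooted cactus is a set of cycles through the root, with a rooted cactus attached at every other vertex of these cycles. A cycle of length $n$ has weight $c^2D^{-n}/2$. The factor $1/2$ comes from reversal if $n\ge3$, and from $H!$ if $n=2$. Let $z_h$ be the series restricted to cacti with at most $h$ generations of cycles. The exponential formula gives
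$$z_0=1,\qquad z_{h+1}=\Phi(\lambda z_h/D).$$

(a) If $z_h\le\Phi(u)$, then $\lambda z_h/D\le u$, so $z_{h+1}\le\Phi(u)$.

(b) By monotonicity we may take $\lambda=(1+\eta)\lambda_*$. Allowing only cycles of length at most $n+1$ replaces $\log\Phi(v)$ by $g(v)=\frac\gamma2\sum_{i\le n}v^i$. Choose $v_0<1$ with $\gamma_0v_0/(2(1-v_0))>\log((1+\eta)B)$. Let $z\in[1,B]$ and $v=\lambda z/D$.

If $v\ge v_0$ and $n$ is large, then $g(v)\ge\log((1+\eta)B)$. If $v<v_0$, then
$$g(v)=(1-v^n)\log\Phi(v)\ge(1-v_0^n)\log((1+\eta)z).$$
So for some $n=n(\eta,\gamma_0,B)$ we have $e^{g(v)}\ge(1+\eta/2)z$ for all $z\in[1,B]$.

Both $\lambda/D$ and $\gamma\lambda/D$ are at most $2(1+\eta)$, so $g(v)$ is bounded uniformly in $\gamma$. We may therefore truncate the exponential at a fixed order and keep the lower bound $(1+\eta/4)z$. This truncation bounds the number of cycles at each vertex. After a bounded number of generations the truncated recursion exceeds $B$, and it counts only cacti of bounded size. ∎

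### 5.2 Proof of Proposition 5

By the Hoeffding decomposition, we may assume that each $\varphi_i$ has $\sigma$-integral zero in each of its last $i$ arguments. Put $\varphi_i=0$ for $i\ge k$, and define
$$\psi_b(y;z_1,\dots,z_b)=\sum_{j\ge0}\frac{N^j}{j!}\int\varphi_{b+j}(y;z,x)\,\rho_j(x)\,d\sigma^j(x).$$
Condition on the outliers. The conditional mean of $f_{\rm out}$ is the sum of the $\psi_b$ over all subsets of the other $M-1$ outliers. These terms are orthogonal, so Jensen's inequality gives
$$\mathbb E f_{\rm out}^2\ge\sum_{b<k}\binom{M-1}{b}\|\psi_b\|^2 .$$

In $\mathbb Ef_{\rm in}$, every term containing an outlier vanishes. Hence
$$\mathbb Ef_{\rm in}=\sum_j\binom{N-1}j\int\varphi_j\Lambda_{j+1}=\sum_j\frac{N^j}{j!}\int\varphi_j\,\rho_{j+1}.$$
Separating in (1) the block that contains the scored point gives
$$\rho_{j+1}(y,x_{[j]})=\sum_{B\subset[j]}t_{|B|+1}(y,x_B)\,\rho_{j-|B|}(x_{[j]\setminus B}).$$
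It follows that $\mathbb Ef_{\rm in}=\sum_{b<k}\frac{N^b}{b!}\langle\psi_b,t_{b+1}\rangle$. The Cauchy–Schwarz inequality finishes the proof. ∎

### 5.3 Proof of Proposition 6

We need three lemmas. All error terms in this subsection are uniform over $m\le k$ and over graphs with at most $\ell_0$ edges.

For positive integers $n_1,\dots,n_r$, take vertex-disjoint cycles of these lengths in $[D]$. Let $\kappa(n_1,\dots,n_r)$ be the joint cumulant of the $n_1+\dots+n_r$ entries of $P$ along their edges. A cycle of length one is a diagonal entry.

Conjugation by diagonal sign matrices preserves the law of $P$. So a cumulant of entries vanishes if some index occurs an odd number of times. By (A2), a general cumulant of entries is a sum of values of $\kappa$, one for each way of pairing equal indices.

The first lemma uses a recursion similar to the Weingarten relations of Collins and Matsumoto (2017).

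**Lemma 12.** If $j=n_1+\dots+n_r\le\ell_0$, then
$$|\kappa(n_1,\dots,n_r)|\le(1+5\ell_0^{-2})^j\,cD^{-j}(r-1)!\,(\ell_0^3/D)^{r-1}.$$

*Proof.* Let $\nu$ be a list of cycle lengths. Set $\kappa(0,\nu)=c$ if $\nu$ is empty, and $\kappa(0,\nu)=0$ otherwise. We claim that for $n\ge0$,
$$\begin{aligned}(D+n)\,\kappa(n+1,\nu)={}&\kappa(n,\nu)-2\sum_i\nu_i\,\kappa(n+1+\nu_i,\nu_{-i})\\&-\sum_{s=1}^n\Big[\kappa(s,n+1-s,\nu)+\sum_{I}\kappa(s,\nu_I)\,\kappa(n+1-s,\nu_{I^c})\Big].\end{aligned}\tag{6}$$
Here $\nu_{-i}$ omits the $i$th entry, and $I$ ranges over the subsets of positions of $\nu$.

For $n\ge1$, use $P=P^2$ to replace one entry $P_{pq}$ on the first cycle of $\kappa(n,\nu)$ by $\sum_vP_{pv}P_{vq}$. By the formula of Leonov and Shiryaev (1959), a cumulant with a product $XY$ as one argument is the sum of two parts. The first is the cumulant with $X$ and $Y$ as separate arguments. The second is the sum of products of two cumulants, one containing $X$ and the other $Y$, over all divisions of the remaining arguments. There are three cases.

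- If $v$ is a new index, we obtain $\kappa(n+1,\nu)$.
- If $v$ lies on the $i$th cycle of $\nu$, its four occurrences can be paired in three ways. We obtain $\kappa(n+1,\nu)+2\kappa(n+1+\nu_i,\nu_{-i})$.
- If $v$ is the $s$th vertex of the first cycle, we obtain $2\kappa(n+1,\nu)$ plus the bracket in (6).

In the first two cases the product terms vanish by parity. Summing over $v$ proves (6). For $n=0$, the same count applies to the identity $\sum_vP_{vv}=c$.

Let $B_j$ be the largest ratio of $|\kappa|$ to $cD^{-j}(r-1)!(\ell_0^3/D)^{r-1}$ over lists with sum $j$, and let $B_0=1$. Since $\sum_I|I|!\,(r-1-|I|)!=r!$, equation (6) gives
$$B_j\le B_{j-1}+\Big(\frac2{\ell_0^2}+\frac{\ell_0^5}{D^2}\Big)B_j+\frac{c\ell_0^2}{D}\max_{0<i<j}B_iB_{j-i}.$$
By (2), the two coefficients are eventually at most $3\ell_0^{-2}$ and $\ell_0^{-2}$. Induction gives $B_j\le(1+5\ell_0^{-2})^j$. ∎

Let $G$ be a multigraph with even degrees. Pairing the half-edges at every vertex divides the edges into closed trails. The circuit partition polynomial is
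$$J_G(x)=\sum x^{\#\text{closed trails}},$$
where the sum is over all such systems of pairings.

Write $t_m=t_m^{\rm lo}+t_m^{\rm hi}$, where $t_m^{\rm lo}$ is the projection onto products of spherical harmonics of total degree at most $2\ell_0$. Put $\zeta=\ell_0^2/N+\ell_0^5/D$.

**Lemma 13.** We have
$$\|t_m^{\rm lo}\|^2\le(1+o(1))\sum_G\zeta^{2(\omega(G)-1)}\frac{J_G(c)^2}{G!\,D^{\ell(G)}},$$
where $G$ ranges over the loopless multigraphs on $[m]$ with even degrees and at most $\ell_0$ edges.

*Proof.* The function $t_m$ is even in each point, so only even degrees occur. Fix degrees $2j_1,\dots,2j_m$ with $\ell=\sum_ij_i\le\ell_0$. For a traceless symmetric tensor $T$ of order $2j$, the identity $P_{\mathcal S}=I-P$ and (A1) give
$$\int\langle T,x^{\otimes2j}\rangle\,d\mu(x)=\frac{(-1)^j(2j-1)!!}{[d]_j}\langle T,P^{\otimes j}\rangle .\tag{7}$$
For $A\subset[m]$, put
$$\mathcal M_A=(N)_{|A|}N^{-|A|}\,\mathbb E\bigotimes_{i\in A}P^{\otimes j_i}.$$
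Define $\mathcal K_A$ by $\mathcal M_A=\sum_\pi\bigotimes_{B\in\pi}\mathcal K_B$, in parallel with (1). By (7) and (A1), the component of $t_m$ with the given degrees has squared norm
$$\prod_i\frac{(2j_i-1)!!^2\,[D]_{2j_i}}{(2j_i)!\,[d]_{j_i}^2}\cdot\|\Pi\mathcal K_{[m]}\|^2,\tag{8}$$
where $\Pi$ projects onto tensors that are symmetric and traceless at each point.

We now expand $\mathcal K_{[m]}$ in the matching tensors $\delta_\alpha$ of (A2). A matching $\alpha$ of the $2\ell$ indices joins the $\ell$ copies of $P$ into $r(\alpha)$ cycles. It also induces a multigraph $G$ on $[m]$.

By the moment–cumulant formula and parity, the coefficient of $\delta_\alpha$ in $\mathbb EP^{\otimes\ell}$ is a sum over the partitions $\pi_1$ of these cycles, with one factor $\kappa$ for each block. We also have
$$(N)_mN^{-m}=\sum_{\pi_2}\prod_{B\in\pi_2}(-1/N)^{|B|-1}(|B|-1)!,$$
where $\pi_2$ ranges over the partitions of $[m]$. Thus $\mathcal M_{[m]}$ is a sum over triples $(\alpha,\pi_1,\pi_2)$, and each term factors over the connected components that the triple induces on $[m]$. Consequently $\mathcal K_{[m]}$ is the sum over connected triples.

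Put $i_1=r(\alpha)-|\pi_1|$ and $i_2=m-|\pi_2|$. Connectedness requires $i_1+i_2\ge\omega(G)-1$. Partitions of $n\le\ell_0$ objects into $n-i$ blocks, weighted by $\prod_B(|B|-1)!$, count the permutations with $n-i$ cycles. There are at most $\ell_0^{2i}$ such permutations. By Lemma 12, the coefficient of $\delta_\alpha$ in $\mathcal K_{[m]}$ therefore has absolute value at most
$$(1+o(1))\,\frac{c^{r(\alpha)}}{D^\ell}\sum_{i_1+i_2\ge\omega(G)-1}\Big(\frac{\ell_0^5}D\Big)^{i_1}\Big(\frac{\ell_0^2}N\Big)^{i_2}\le(1+o(1))\,\frac{c^{r(\alpha)}}{D^{\ell}}\,\zeta^{\omega(G)-1}.$$

If $G$ has a loop, then $\Pi\delta_\alpha=0$. Otherwise $\Pi\delta_\alpha=\Pi\delta_G$, in the notation of (A2). The average of $c^{r(\alpha)}$ over the $n_G$ matchings that induce $G$ is $J_G(c)/\prod_i(2j_i-1)!!$. Hence (A2) yields
$$\|\Pi\mathcal K_{[m]}\|^2\le(1+o(1))\frac{[D]_\ell}{D^{2\ell}}\prod_i\frac{(2j_i)!}{(2j_i-1)!!^2}\sum_G\zeta^{2(\omega(G)-1)}\frac{J_G(c)^2}{G!}.$$
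Substitute this into (8). The factorials cancel. Since $\ell_0(c+\ell_0)=o(D)$, the remaining factors equal $(1+o(1))D^{-\ell}$. Summing over the degrees proves the lemma. ∎

**Lemma 14.** We have $\sum_{m\le k}\bar\lambda_*^{\,m-1}\|t_m^{\rm hi}\|^2=o(1)$.

*Proof.* Let $I+E$ be the Gram matrix of $y_1,\dots,y_m$. For a partition $\pi$, let $E_\pi$ retain only the entries within blocks, and put $F(z)=\det(I+zE_\pi)^{-c/2}$. By (A3) and Möbius inversion of (1), $t_m$ is a linear combination of the functions $F(1)$. The absolute values of the coefficients sum to at most $\sum_\pi(|\pi|-1)!\le m^m$.

Put $\xi=\sqrt c\,\|E\|$. Since $\operatorname{tr}E_\pi=0$, we have $|\log F(z)|\le1/8$ for complex $|z|\le1/(2\xi)$. The Taylor coefficients of $F$ therefore satisfy $|F_j|\le2(2\xi)^j$. Treating the cases $\xi\le1/4$ and $\xi>1/4$ separately, we obtain
$$\Big|F(1)-\sum_{j\le\ell_0}F_j\Big|\le(F(1)+4)(4\xi)^{\ell_0}.$$
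The subtracted sum is a polynomial of degree at most $2\ell_0$ in the points, so it does not contribute to $t_m^{\rm hi}$.

By (A3), $\|F(1)\|_{L^4}=O(1)$. The bound $\mathbb E\langle y_1,y_2\rangle^{2q}\le(2q/D)^q$ gives
$$\|\xi^2\|_{L^{2\ell_0}}\le4cm^2\ell_0/D\le C\Delta^{-1/2}.$$
Hölder's inequality now gives $\|t_m^{\rm hi}\|^2\le Ck^{2k}(C\Delta^{-1/2})^{10k}$. Since $\bar\lambda_*=O(\Delta^2)$, the sum in the lemma is at most $k(C\Delta^{-2})^k=o(1)$. ∎

It remains to sum the bound of Lemma 13. We first show that for $x\ge1$, a multigraph with degrees $2j_1,\dots,2j_m$ satisfies
$$J_G(x)\le x^{\omega(G)}\prod_i\big([x]_{j_i}/x\big).\tag{9}$$
Bounds of this kind go back to Las Vergnas (1983).

Isolated vertices affect neither side of (9). We use induction on the number of remaining vertices, allowing loops and vertexless circles. Equality holds for a union of circles. Resolve a vertex $v$ of degree $2j$ by a pairing $\alpha$ of its half-edges, so that $J_G=\sum_\alpha J_{G_\alpha}$. Fix pairings at all other vertices. Following the resulting trails gives a pairing $\alpha_0$ of the half-edges at $v$. The component of $v$ splits into at most $\operatorname{cyc}(\alpha,\alpha_0)$ components of $G_\alpha$. Since $\sum_\alpha x^{\operatorname{cyc}(\alpha,\alpha_0)}=[x]_j$, the induction closes.

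Now let $G$ be as in Lemma 13. Let $r$ be the degree of $J_G$, and put $s=\ell(G)-m+\omega(G)-r$. At $x=\ell_0^3$, inequality (9) gives $J_G(x)\le(1+o(1))x^{r+s}$. Since $J_G$ has nonnegative coefficients and $\bar c\ge x$,
$$J_G(c)\le J_G(\bar c)\le(\bar c/x)^rJ_G(x)\le(1+o(1))\,\bar c^{\,r}\ell_0^{3s}.\tag{10}$$

Choose a division of $G$ into $r$ closed trails. By maximality they are cycles. The bipartite incidence graph between vertices and cycles has $m+r$ nodes, $\ell(G)$ edges and $\omega(G)$ components. Exactly $s$ incidences therefore lie outside a spanning forest. For each of them, replace the vertex on that cycle by a new vertex.

The result is a disjoint union $G'$ of $\omega(G)$ cacti on $[n]$, where $n=m+s\le2\ell_0$. It has $r$ cycles and $\ell(G)$ edges, and $G'!\le G!$. The graph $G$ is determined by $G'$ together with one of at most $\ell_0^s$ maps from the new vertices to the old ones. Also $1/(m-1)!\le(2\ell_0)^s/(n-1)!$. With (10), this gives
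$$\sum_{m\le k}\frac{\bar\lambda_*^{\,m-1}\|t_m^{\rm lo}\|^2}{(m-1)!}\le(1+o(1))\sum_{s\ge0}\Big(\frac{2\ell_0^8}{\bar\lambda_*}\Big)^s\ \sum_{n\ge1}\frac{\bar\lambda_*^{\,n-1}}{(n-1)!}\sum_{G'}\frac{\zeta^{2(\omega(G')-1)}\bar c^{\,2r(G')}}{G'!\,D^{\ell(G')}} .$$
The sum over $s$ is $1+o(1)$, because $\ell_0^8=O(\Delta^{4/3})$.

In the sum over $n$ and $G'$, the component containing vertex $1$ contributes $\bar Z=\bar Z_\infty(\bar\lambda_*)$, which is at most $e$ by Lemma 4. The other components contribute a factor at most $\exp(\zeta^2\bar\lambda_*\bar Z)$. Finally,
$$\zeta^2\bar\lambda_*=O(\ell_0^{10}\Delta^2/D^2)=O(\Delta^{-1/3}).$$
Adding Lemma 14 completes the proof of Proposition 6. ∎

### 5.4 Proof of Proposition 7

Fix $\mathcal S$. Implicit constants may depend on $K$. The hypothesis gives
$$\lambda/D=O(1),\qquad \lambda c^2/D^2=O(1).\tag{11}$$
For a cactus with $m\le K$ vertices, $\lambda^{m-1}c^{2r}D^{-\ell}$ is the product of $c^2\lambda^{n-1}D^{-n}$ over its cycle lengths $n$. By (11) this product is $O(1)$. In particular $Z_K(\lambda)=O(1)$.*Expansion at an inlier.* Let $\mathbf h_n^{\mathcal S}$ be the analogue of $\mathbf h_n$ within $\mathcal S$. For a unit vector $x\in\mathcal S$,
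$$\mathbf h_n(x)=\sum_{0\le t\le i\le n/2}O(D^{-i})\,\operatorname{Sym}\Big(\mathbf h^{\mathcal S}_{n-2i}(x)\otimes P^{\otimes(i-t)}\otimes\big(\tfrac cDI\big)^{\otimes t}\Big),\tag{12}$$
with coefficients that do not depend on $x$.

To see this, identify symmetric tensors with polynomials in $z$. By (A1), $\langle x,z\rangle^n$ is a sum of terms $O(d^{-i})|P_{\mathcal S}z|^{2i}p(z)$, where $p$ represents $\mathbf h_{n-2i}^{\mathcal S}(x)$. Modulo $|z|^2$, we may replace $|P_{\mathcal S}z|^2$ by $-|Pz|^2$. Now apply the projection formula in (A1), using
$$\nabla^2(p\,|Pz|^{2i})=2i(2i+c-2)\,p\,|Pz|^{2i-2}.$$
This proves (12). The terms with $i=n/2$ form the mean of $\mathbf h_n(x)$ under $\mu$, and the other terms have mean zero.

Split (3) according to which vertices are occupied by inliers, substitute (12), and expand the symmetrizations. This gives a bounded number of *pieces*. In a piece, every vertex is an outlier, a *mean* inlier ($i=n/2$), or a *fluctuating* inlier ($i<n/2$). Each factor $P$ or $(c/D)I$ joins two half-edges at a vertex, and we call it a *link*. Links and edges together form closed chains and open chains.

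*Size of a piece.* Suppose that a piece has $p$ mean and $b$ fluctuating vertices other than the root. Suppose also that it has $q$ links, $g$ closed chains, and $h$ open chains containing a link. Then $\ell-q-h$ edges meet no link.

A closed chain contributes a trace of size at most $c$. An open chain contributes a matrix of squared norm at most $c$. An unlinked edge contributes $I$, of squared norm $D$. By (A1) and (12), a vertex of degree $2j$ contributes $O(D^{-2j})$ to the second moment. A single summand thus has second moment
$$O\big(c^{2g+h}D^{-\ell-q-h}\big).$$

Summing over the indices of the mean vertices multiplies a summand by a constant that is at most $N^p$. Summands with different sets of the remaining indices are orthogonal. The piece therefore has second moment at most a constant times
$$\varepsilon^{2(m-1)}N^{2p+b}M^{m-1-p-b}c^{2r+2g+h}D^{-\ell-q-h}=\frac{\lambda^{m-1}c^{2r}}{D^\ell}\cdot\frac{\lambda^pc^{2g}}{D^q}\cdot\varepsilon^b\Big(\frac cD\Big)^h .$$
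We have seen that the first factor is $O(1)$. We claim that the second is too.

Every vertex other than the root has a parent cycle, which leads toward the root. At each of the $p$ mean vertices, charge one factor $\lambda$ to a link that contains a half-edge of the parent cycle. Each link then contributes $1/D$ or $\lambda/D$, and both are $O(1)$. A closed chain is a connected union of cycles of the cactus, so it has at least two links. At its vertex nearest the root it does not use the parent cycle, so its links there are uncharged. Each closed chain thus contributes $O(c^2\lambda/D^2)=O(1)$, which proves the claim. Hence
$$\text{every piece has second moment } O\big(\varepsilon^b(c/D)^h\big).\tag{13}$$
Taking the root to be an inlier gives $\mathbb E\mu(w^2)=O(1)$.

*An outlier root.* Suppose that a piece contains an inlier. Either $b\ge1$, or some mean vertex is adjacent to an outlier, in which case $h\ge1$. By (13) such pieces are negligible.

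In the remaining part all vertices are outliers. Different values of $m$ and different degree sequences are orthogonal. By (A1) and (A2),
$$\Big\|\sum_{H\text{ on }[m]}\frac{(-1)^\ell c^r}{H!}F_H\Big\|^2\le(1+o(1))\sum_{H\text{ on }[m]}\frac{c^{2r}}{H!\,D^\ell}.$$
Multiply by $\varepsilon^{2(m-1)}\binom M{m-1}$ and sum over $m$. This gives $\mathbb E\sigma(w^2)\le Z_K(\lambda)+o(1)$.

*The inlier mean.* In $\mu(w)$ the root is a mean vertex. By (13), every piece is $o(1)$ in $L^2$ unless all its vertices are mean vertices. Those pieces are deterministic.

By (7), the terms in which every link is $P$ contribute $(-1)^\ell J_H(c)/\prod_v[d]_{j_v}$ to the mean of $F_H$, and $J_H(c)\ge c^r$. Every other term has at most $r$ closed chains. One of these contains a link $(c/D)I$, and so has trace at most $c^2/D$. Such terms are $o(c^rD^{-\ell})$. Since $\varepsilon^{m-1}(N)_{m-1}=(1+o(1))\lambda^{m-1}$, the deterministic part is at least $Z_K(\lambda)-o(1)$. ∎

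### 5.5 Proof of Proposition 8

All limits in this proof are in probability. Let $o_i$ be the outliers, and put
$$V=\sqrt{D/M}\,\Big(\frac MDI-\sum_io_io_i^\top\Big).$$
Write $o_i=g_i/|g_i|$ with $g_i$ standard Gaussian, and let $X=\sum_i(|g_i|^2/D-1)o_io_i^\top$. The coefficients in $X$ are centered and independent of the $o_i$. Expanding the trace gives
$$\mathbb E\operatorname{tr}X^4=O(M/D^2+M^2/D^3).$$
Hence $\|X\|_{\rm op}=o(\sqrt{M/D})$. By (A5), $\|V\|_{\rm op}\le2+o(1)$ and the spectrum of $V$ tends to the semicircle law. By (A5) and $\varepsilon\to0$, we also have
$$\sum_jy_jy_j^\top=\Big(\frac MD+\frac Nd\Big)I-\sqrt{\frac MD}\,\big(V+\theta P+o(1)\big),\qquad \theta=\frac Dd\sqrt{\frac\lambda D},$$
with the error measured in operator norm.

Write $P=UU^\top$, where $U$ is a uniform orthonormal frame independent of $V$. For fixed $z>2$, spherical concentration and a net of $9^c=e^{o(D)}$ directions give
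$$U^\top(z-V)^{-1}U=\tfrac12\big(z-\sqrt{z^2-4}\big)I+o(1).$$
Choose $z=z(\eta)>2$ so that this scalar exceeds $(1+\eta)^{-1/2}$, which is at least $1/\theta$. By the Schur complement formula, $V+\theta UU^\top$ has $c$ eigenvalues above $z$. Therefore
$$c(z-o(1))\le\operatorname{tr}\big(\hat P(V+\theta P)\big)\le c(2+o(1))+\theta\operatorname{tr}(\hat PP).$$
As $\theta$ is bounded, $\operatorname{tr}(\hat PP)\ge a(\eta)c$. The contrast is at least $(\operatorname{tr}(\hat PP)-c^2/D)/\sqrt c$, which proves the claim. ∎

### 5.6 Proof of Proposition 9

Let the batch have $n$ inliers and $n'$ points in all. Put $g(y)=-\operatorname{tr}(\mathbf h_2(y)P)=c/D-|Py|^2$. Then $g=c/D$ on $\mathcal S$, and $\sigma(g^2)\le2c/D^2$. It follows that
$$\mathbb E[-\operatorname{tr}(QP)]=n\big(\mu(wg)-\sigma(wg)\big)\ge\frac{nc}{4D},\qquad \operatorname{Var}(\operatorname{tr}(QP))\le\frac{nBc^2+4n'\tau c}{D^2}.$$

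By (A1) and duality, $\|\sigma(w\mathbf h_2)\|^2\le2\tau/D^2$. On $\mathcal S$ we have $\mathbf h_2=\mathbf h_2^{\mathcal S}+(P_{\mathcal S}/d-I/D)$, so $\|\mu(w\mathbf h_2)\|^2\le CBc/D^2$. Since $\|\mathbf h_2\|\le1$ pointwise,
$$\mathbb E\|Q\|^2\le C\big(nB+n'\tau+n^2Bc/D^2\big).$$
Apply Chebyshev's inequality to the event $-\operatorname{tr}(QP)<nc/(8D)$, and Markov's inequality to the event $\|Q\|>nc/(8D\chi)$. Each has probability at most the stated bound. Outside these events the contrast is at least $\chi$. ∎

### 5.7 Proof of Theorem 10

We have $M\ge d^2/D$, so $k^2=o(M)$. Thus $(M-1)_{m-1}=(1-o(1))M^{m-1}$ uniformly for $m\le k$. For large $D$ we also have $\lambda\le\lambda_*/(1+\eta)\le\bar\lambda_*$. Propositions 5 and 6 and Lemma 4(a) give
$$\operatorname{Gain}(f)\le(1+o(1))\,e^{1-\bar u}=e^{1-u}+o(1).\qquad∎$$

### 5.8 Proof of Theorem 11

Add synthetic outliers until $M=\lfloor M_*/(1+\eta)\rfloor$. Then
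$$\lambda=(1+\eta+o(1))\lambda_*,\qquad \varepsilon=O(\log^{-4}N),\qquad L\le N+N^2.$$
Split the points at random into $J=\lceil20/\eta\rceil$ folds. We classify each fold using only the others. Put $\delta'=\delta/(8J)$.

Let $\chi_t=2^t\chi_0$, where $\chi_0\ge40/\eta$ is a constant chosen below. Let $t_*$ be the first index with $\chi_{t_*}\ge\log^{5/4}N$. From the points outside the fold, remove random batches of sizes $\lfloor L/\chi_t\rfloor$ for $0\le t\le t_*$. The rest form the main batch, which holds a fraction at least $1-\eta/10-o(1)$ of the data.

With probability $1-o(1)$, all inlier and outlier counts are within a factor $1+o(1)$ of their means. Condition on these counts. The batches and the fold are then independent given $\mathcal S$, and the main batch has parameter $\lambda'\in[(1+\eta/2)\lambda_*,3\lambda_*]$.

It suffices to produce a matrix of contrast at least $\chi_{t_*}$. Indeed, by (4) the fold is then classified without error, except with probability $CL\exp(-a\log^{5/4}N)=o(1)$.

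*Case 1: $\lambda_*\ge D/(1+\eta/8)$.* Here $\lambda'\ge(1+\eta/4)D$. Proposition 8, applied to the main batch, gives contrast at least $a\sqrt c\ge a\log^2N$.

*Case 2: $\lambda_*<D/(1+\eta/8)$.* Here $\gamma\ge\gamma_0(\eta)>0$, so $\lambda c^2/D^2$ is bounded below. For batch $t$, with $\beta=1/\chi_t$ and $\chi=\chi_t$, the failure probability in Proposition 9 is at most
$$C_\eta\chi_t^3\big(\tau+B\log^{-4}N\big).\tag{14}$$

For $t\ge1$, form $Q_t$ by (5), taking $w$ to be the indicator of $A(Q_{t-1},\chi_{t-1})$. Suppose that $Q_{t-1}$ has contrast at least $\chi_{t-1}$ and that $\chi_0$ is large. Then (4) verifies the hypotheses of Proposition 9 with $B=1$ and $\tau=Ce^{-a\chi_t/2}$. The sum of (14) over these rounds is at most
$$C_\eta\sum_{t\ge1}\chi_t^3e^{-a\chi_t/2}+O(\log^{-1/4}N).$$
Choose $\chi_0$ so that this is at most $\delta'+o(1)$.

For $t=0$, use the cactus score of the main batch, divided by $Z=Z_K(\lambda')$. The algorithm uses the known ratio $\varepsilon$ in (3). This differs from the ratio of the batch by a factor $1+o(1)$, which by (13) does not affect Proposition 7. By that proposition and Markov's inequality, the hypotheses of Proposition 9 hold with $\tau=2/(\delta'Z)$ and $B=O(1)$, except with probability $2\delta'+o(1)$. By Lemma 4(b), a fixed $K=K(\eta,\delta)$ makes $\tau\le1$ and makes (14) at most $\delta'+o(1)$. Division by $Z$ does not change the contrast, so the algorithm can omit it.

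Each fold thus fails with probability at most $4\delta'+o(1)$. A union bound over the folds completes the proof. ∎

## 6 The Recovery Algorithm

The procedure constructed in §5.8 is as follows.

**Algorithm 1.** *Input:* the data, $d$, $N$, $\eta$ and $\delta$.

1. Add uniform points until there are $\lfloor M_*/(1+\eta)\rfloor$ outliers, and split the data into $J$ folds.
2. For each fold, divide the other points into the main batch and batches $0,\dots,t_*$. Then perform steps 3–5.
3. If $\lambda_*\ge D/(1+\eta/8)$, compute $\hat P$ from the main batch and set $Q=(c/D)I-\hat P$.
4. Otherwise, let $w$ be the cactus score of the main batch. For $t=0,\dots,t_*$, compute $Q$ from batch $t$ by (5), and replace $w$ by the indicator of $A(Q,\chi_t)$.
5. Accept the points of the fold that lie in $A(Q,\chi_{t_*})$.
6. Return all accepted points and their span.

Each $F_H$ is a polynomial in inner products with a bounded number of terms. Direct evaluation of (3) therefore costs $O(L^KD)$ operations, where $L\le N+N^2$ after step 1. The exponent $K$ depends on $\eta$ and $\delta$. All the other steps together cost $O(LD^2+D^3)$.

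The expensive initialization is needed only to approach the exact constant. Suppose that $c\ge\sqrt D$ and that $N^2c^2/(LD^2)$ exceeds a sufficiently large constant. Then Proposition 9 applies in round $0$ with $w\equiv1$, and both the padding and the cactus score can be omitted.

## 7 Conclusions

At high relative dimension, polynomial-time exact recovery and the failure of low-order scores meet at $M_*=N^2e^{1-u}/(Du)$. The quadratic growth in $N$ anticipated for DPCP is thus the right law for this whole class of methods. Its coefficient is the spectral one when $c\ll\sqrt D$ and is strictly larger once $c\gtrsim\sqrt D$. We leave open the exact-recovery constant at bounded codimension, and whether $M_*$ can be approached in time nearly linear in the number of points.

## Appendix A. Review of existing results

**(A1) Spherical harmonics** (see Axler, Bourdon and Ramey, 2001, Ch. 5). The harmonics of degree $n$ are the functions $\langle T,y^{\otimes n}\rangle$ with $T$ symmetric and traceless. Different degrees are orthogonal, and
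$$\int\langle T,y^{\otimes n}\rangle^2d\sigma=\frac{n!\,\|T\|^2}{[D]_n},\qquad \int y^{\otimes2j}d\sigma=\frac{(2j-1)!!}{[D]_j}\operatorname{Sym}(I^{\otimes j}).$$
For fixed $n$ and unit $y$,
$$y^{\otimes n}=\sum_iO(D^{-i})\operatorname{Sym}\big(\mathbf h_{n-2i}(y)\otimes I^{\otimes i}\big).$$
The harmonic projection of a form $q$ of degree $n$ is $q+\sum_{t\ge1}O(D^{-t})|z|^{2t}\nabla^{2t}q$. In both expansions the coefficients depend only on $n$ and $D$.

**(A2) Invariant tensors** (see Collins and Matsumoto, 2017). For a perfect matching $\alpha$ of $2\ell$ indices, let $\delta_\alpha$ be the corresponding product of Kronecker deltas. For $\ell\le D$, these tensors form a basis of the orthogonally invariant tensors. Let $\operatorname{cyc}(\alpha,\alpha')$ be the number of cycles of $\alpha\cup\alpha'$. Then
$$\langle\delta_\alpha,\delta_{\alpha'}\rangle=D^{\operatorname{cyc}(\alpha,\alpha')},\qquad \sum_{\alpha}x^{\operatorname{cyc}(\alpha,\alpha')}=[x]_\ell .$$
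The Gram matrix of the $\delta_\alpha$ therefore has operator norm $[D]_\ell$. Now divide the indices into groups of sizes $2j_i$. A loopless multigraph $G$ with these degrees is induced by $n_G=\prod_i(2j_i)!/G!$ matchings. If $\delta_G$ is the average of their tensors, it follows that
$$\Big\|\sum_Gb_G\delta_G\Big\|^2\le[D]_\ell\sum_Gb_G^2/n_G .$$

**(A3) Gram determinants** (Muirhead, 1982, Chs. 3 and 5). The Gram matrix $R$ of $m\le n$ independent uniform unit vectors in $\mathbb R^n$ has density proportional to $(\det R)^{(n-m-1)/2}$. Its determinant is a product of independent $\mathrm{Beta}((n-i)/2,i/2)$ variables, $1\le i<m$. By orthogonal invariance,
$$\Lambda_m=(\det R)^{-c/2}\big/\,\mathbb E_{\sigma^m}(\det R)^{-c/2},$$
and the denominator is at least one. For $m,c=o(D)$, the Beta integrals give $\mathbb E_{\sigma^m}(\det R)^{-2c}\le\exp(Ccm^2/D)$.

**(A4) Quadratic forms.** If $y$ is uniform on $\mathbb S^{n-1}$ and $Q$ is symmetric, then
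$$\Pr\big(|y^\top Qy-\operatorname{tr}Q/n|\ge t\|Q\|/n\big)\le Ce^{-at}.$$
This follows from the Gaussian moment generating function bound (Vershynin, 2018, Ch. 6), by removing the trace and applying Jensen's inequality to the radius.

**(A5) Sample covariances.** Let $W$ be a $D\times M$ standard Gaussian matrix with $D,M/D\to\infty$. The spectrum of $(WW^\top-MI)/\sqrt{MD}$ tends to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). Its operator norm is at most $2+o(1)$ in probability (Davidson and Szarek, 2001). For $N$ inliers $x_i$, with probability $1-o(1)$,
$$\Big\|\sum_ix_ix_i^\top-\frac NdP_{\mathcal S}\Big\|_{\rm op}\le C\big(1+\sqrt{N/d}\big)$$
(Vershynin, 2018, Theorem 4.6.1).
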